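# Finding the Worst-Off Group: The Minimax Cost of Group Identification in MaxMin-RLHF

Claude

*Autonomous unpublished manuscript*

> **Abstract:** Mukherjee, Bullo and Gündüz attribute the extra cost of the MaxMin objective in RLHF to identifying the worst-off group. They take this to be the group whose Gibbs policy has the largest entropy, and bound the cost by $\widetilde O(\Delta^{-4})$ in the entropy gap $\Delta$, times a factor growing with the feature dimension $d$. We determine this cost up to constant factors, for arbitrary bounded features and response sets under bounded coverage. The leading term is of order $\Delta^{-2}$ and is free of $d$. The dimension enters only at order $\Delta^{-1}$, is capped at $\beta^{-2}$ by the KL weight $\beta$, and comes with a logarithmic saving. We also show that the maximum-entropy group need not be worst off, and we find the minimax cost of identifying the group that is. In high dimension, the exponent of its inverse reward gap is $4$, $1$ or $2$, according as the gap lies above $\beta$, between $\beta^3$ and $\beta$, or below $\beta^3$.

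## 1 Motivation & Overview

Reinforcement learning from human feedback (RLHF) fits a reward to pairwise comparisons and then tilts a reference policy toward it, subject to a KL penalty of weight $\beta$. When annotators form groups with different rewards, MaxMin-RLHF (Chakraborty et al., 2024) optimizes for the group that is worst off. Mukherjee, Bullo and Gündüz (2025), hereafter MBG, let the groups mix $K$ shared traits and state a sample complexity bound with two terms. One is inherited from single-reward RLHF. The other, $N_{\rm MaxMin}$, counts the comparisons needed to find the worst-off group. This paper determines the true cost of that step.

**Learning versus identification.** Most statistical work on RLHF concerns learning a good policy, for one reward (Zhu et al., 2023; Xiong et al., 2024; Zhao et al., 2024) or for several (Zhong et al., 2024). Identifying a group requires only one number per group, so it is a problem of functional estimation.

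For additive functionals of separately observed coordinates, approximation and moment matching save a logarithmic factor. This is known for the $L_1$ norm (Lepski et al., 1999; Cai and Low, 2011) and for Shannon entropy (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). For general smooth functionals of a Gaussian mean, Koltchinskii and Zhilova (2021) give rates that are informative when the noise is below the scale on which the functional varies.

The closest work in bandits estimates the unregularized optimal value from numerical rewards. Kong et al. (2020) treat Gaussian contexts. Lee et al. (2023) assume known, well-conditioned covariances and a fourth-moment condition, and their general bound is exponential in the inverse accuracy. A recent preprint (arXiv:2612.11476) applies moment matching to linear bandits. None of these covers our setting, where features are arbitrary, observations are comparisons, and the reward error may exceed $\beta$.

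**Drawbacks of the existing bound.** Theorem 4.2 of MBG, the only bound we know for this problem, reads
$$N_{\rm MaxMin}=\widetilde O\Big(\frac{d\,\kappa_{\rm cov}^2\log^4|\mathcal Y|}{\beta^2\Delta^4}\Big).$$
Here $\mathcal Y$ is the response set, $\kappa_{\rm cov}$ is a feature-coverage coefficient, and $\Delta$ is the gap between Gibbs entropies. The argument learns every Gibbs policy in total variation, which turns out to be far harder than the task. It also counts pooled comparisons and equates lowest reward with highest entropy. We show that neither step holds in general.

**Contributions.** There are three.

*Estimator:* We estimate the entropy and the regularized value of a Gibbs policy without learning the policy (Theorem 3.4). No condition on the feature covariance is needed, and no power of $|\mathcal Y|$ appears.

*Minimax sample complexity:* We prove matching upper and lower bounds for identifying the maximum-entropy group and the worst-off group (Theorem 4.2). They are sharp simultaneously in the gap, $d$, $\beta$ and the logarithmic size of the response set, including all logarithmic factors.

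*Limits of sharing:* Even if the traits and the majority's reward are revealed, the minority must supply its own comparisons (Corollary 4.3).

## 2 Preliminaries

**MaxMin-RLHF with shared traits.** The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite. An *environment* consists of a prompt law $\rho$, a reference policy $\pi_{\rm ref}$ and features $\phi(x,y)\in\mathbb R^d$. It is known to the learner. Write $r_\theta=\langle\phi,\theta\rangle$ and let $\sigma$ be the sigmoid. A comparison from group $u\in[U]$ is an independent draw
$$x\sim\rho,\qquad y,y'\overset{\rm iid}\sim\pi_{\rm ref}(\cdot|x),\qquad z\sim{\rm Ber}\big(\sigma(r_{\theta_u}(x,y)-r_{\theta_u}(x,y'))\big).$$

Fix $\beta\in(0,1]$ and let $J_u(\pi)=\mathbb E_{x\sim\rho,y\sim\pi}\,r_{\theta_u}(x,y)$. The MaxMin policy $\pi^\star$ maximizes $\min_uJ_u(\pi)-\beta\,\mathbb E_x{\rm KL}(\pi\|\pi_{\rm ref})$. For a single reward, the maximizer is the Gibbs policy $\nu_\theta\propto\pi_{\rm ref}\,e^{r_\theta/\beta}$. Its entropy and value are
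$$H(\theta)=\mathbb E_x\,{\rm Ent}(\nu_\theta(\cdot|x)),\qquad V(\theta)=\beta\,\mathbb E_x\log\mathbb E_{y\sim\pi_{\rm ref}}e^{r_\theta(x,y)/\beta}.$$

**Assumption 2.1 (Linear reward).** $\|\phi\|\le1$, and $\theta_u=Bw_u$, where the $K$ columns of $B$ have norm at most $1$ and $w_u$ is a probability vector.

This is the model of MBG with unit norm bounds.

**Assumption 2.2 (Centering).** $\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}\phi(x,y)=0$ for every $x$.

Centering changes no comparison and no Gibbs policy. In the MaxMin objective, it measures each group's reward relative to the reference policy. Some such convention is needed, because comparisons reveal only reward differences.

**Assumption 2.3 (Coverage).** For some $C_\star\ge2$ and $\Lambda\ge1$, we have $\nu_{\theta_u}\le C_\star\pi_{\rm ref}$ for all $u$, and $\pi_{\rm ref}\ge e^{-\Lambda}$.

The first condition is single-policy concentrability, and takes the place of $\kappa_{\rm cov}$. The parameter $\Lambda$ plays the role of $\log|\mathcal Y|$. Throughout, $\lesssim$ and $\asymp$ hide constants that depend only on $C_\star$.

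**Two targets.** Let $u_H$ maximize $H(\theta_u)$, and let $\Delta_H$ be its lead over the runner-up. Let $u^\star$ minimize $J_u(\pi^\star)$, and put $\Delta_R=\min_{u\ne u^\star}J_u(\pi^\star)-J_{u^\star}(\pi^\star)$. Both targets are governed by one function. For $b,\varepsilon\in(0,1]$, define
$$\mathsf N(b,\varepsilon)=\frac1{b^2}\Big(\frac1{\varepsilon^2}+\frac{D}{\varepsilon\,\ell}\Big),\qquad D=\min\{d,b^{-2}\},\qquad \ell=\log\Big(e+D\varepsilon+\frac{D^2}d\Big).\tag{1}$$
Changing $b$ or $\varepsilon$ by a constant factor changes $\mathsf N$ by at most a constant factor.

**Two-class environments.** All our examples have the following form. The responses form two classes, each of reference mass $1/2$. Class $+$ has $A=\lfloor e^\Lambda/2\rfloor$ equally likely responses and class $-$ has one, so $\log|\mathcal Y|\asymp\Lambda$. At prompt $x\in\{1,2,\dots\}$ the features are $\pm e_x$, according to the class. Any remaining prompt mass goes to a prompt with zero features.

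Every $\theta$ then satisfies Assumption 2.3 with $C_\star=2$. Class $+$ beats class $-$ with probability $(1+\tanh\theta_x)/2$. Moreover,
$$J_u(\nu_\theta)=\sum_x\rho(x)\,\theta_{u,x}\tanh(\theta_x/\beta),\qquad H(\theta)=H(0)+\Lambda\sum_x\rho(x)f_\Lambda(\theta_x/\beta),\tag{2}$$
where $f_\Lambda(a)=\Lambda^{-1}\big(\log\cosh a-a\tanh a+\tfrac12\log A\,\tanh a\big)$.

## 3 Estimator & Performance Comparison

This section concerns one group, with parameter $\theta$. Proofs are in the appendix.

**Definitions.** Let $\delta=\phi(x,y)-\phi(x,y')$, $\Sigma=\mathbb E\,\delta\delta^\top$ and $\Sigma_\lambda=\Sigma+\lambda I$. Put $v_\vartheta=r_\vartheta/\beta$.

For a probability vector $p\ge e^{-\Lambda}$ on $\mathcal Y$ and $v\in\mathbb R^{\mathcal Y}$, set
$$Z(v)=\sum_yp_ye^{v_y},\qquad F^V(v)=\log Z(v),\qquad F^H(v)=\Lambda^{-1}{\rm Ent}\big(pe^v/Z(v)\big).$$
Taking $p=\pi_{\rm ref}(\cdot|x)$ and $v=v_\theta(x,\cdot)$, and averaging over $x$, gives $V(\theta)/\beta$ and $H(\theta)/\Lambda$. Call $v$ *covered* if $e^{v_y}\le C_\star Z(v)$ for all $y$.

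The *spectrum* of a bounded function is the support of its distributional Fourier transform. A smooth $G:\mathbb R^{\mathcal Y}\to\mathbb R$ is a *$q$-block* if, for every $y$, $|\partial_yG|\le p_y$ and $\partial_yG$ has spectrum in
$$S_q=\{\omega:\|\omega\|_0\le q,\ \|\omega\|_1\le q^2\}.$$

**Three ingredients.** The first removes the dependence on the number of responses. Frequency truncation was used for Gaussian functional estimation by Zhou and Li (2019). What we need is a version that is uniform in $\mathcal Y$.

**Lemma 3.1 (Decomposition).** *There is $C_0$, depending only on $C_\star$, such that for every $p$ and $F\in\{F^V,F^H\}$ there are $2^j$-blocks $G_j$ with $G_j(0)=0$ and*
$$F(v)=F(0)+C_0\sum_{j\ge1}2^{-7j}G_j(v)\qquad\text{for all covered }v.$$

The second linearizes the Bradley–Terry link. Let $\lambda_0=\min\{\sqrt d/n,\,n^{-2/3}\}$ and $\lambda_1=\min\{d/n,\,n^{-1/2}\}$.

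**Lemma 3.2 (Pseudo-labels).** *From $n$ comparisons one can construct functions $\xi_0,\xi_1$ of a fresh comparison, with $\xi_i^2\le C_1$ for an absolute constant $C_1$, whose biases $e_i=\mathbb E_z[\xi_i]-\langle\delta,\theta\rangle$ satisfy*
$$\mathbb E\,e_0^2\lesssim\lambda_0,\qquad\mathbb E|e_1|\lesssim\lambda_1 .$$
*These expectations are over the $n$ comparisons and the fresh $(x,y,y')$.*

The third evaluates a nonlinear function at an unknown mean without bias. It is the Poisson estimator of Monte Carlo simulation (see Beskos et al., 2006), and its variance formula is a form of the Fock-space isometry (Last and Penrose, 2011).

**Lemma 3.3 (Poisson estimator).** *Let $T:\mathbb R^d\to\mathbb R$ be smooth, and suppose that on each bounded set $\|\nabla^mT\|\le C^{m+1}$ for all $m$ and some $C$. Let $\mathbf h_1,\mathbf h_2,\dots$ be bounded and i.i.d., with $\bar\theta=n\mathbb E\mathbf h_1$ and $n\mathbb E\,\mathbf h_1\mathbf h_1^\top\preceq\Gamma$. For an independent $P\sim{\rm Poisson}(n)$, put*
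$$\widehat T=\Big[\prod_{i\le P}(1+\partial_{\mathbf h_i})\,T\Big](0).$$
*Then $\mathbb E\widehat T=T(\bar\theta)$ and, with independent $\gamma_l\sim N(0,\Gamma)$,*
$${\rm Var}\,\widehat T\le\sum_{m\ge1}\frac1{m!}\,\mathbb E\big(\partial_{\gamma_1}\cdots\partial_{\gamma_m}T(\bar\theta)\big)^2 .$$

Algorithm 1 combines these with an influence-function correction, in the spirit of Robins et al. (2008). Each frequency band gets its own ridge parameter, which is what caps the dimension at $\beta^{-2}$. Inner products and norms of functions of $(x,y)$ are those of $L^2(\rho\otimes\pi_{\rm ref})$.

---

**Algorithm 1: Estimating $H(\theta)/\Lambda$ or $V(\theta)/\beta$**

1. Take $D,\ell$ from (1) with $b=\beta$. Set $n=\lceil\mathsf N(\beta,\varepsilon)\rceil$ and $k=\ell/4$.
2. Use three batches, of sizes $n$, $P\sim{\rm Poisson}(n)$ and $n$. Build $\xi_0,\xi_1$ from the first.
3. For each $j\le\lceil\log_2(2/(\beta\varepsilon))\rceil$, let $q=2^j$ and let $G_x$ be the $j$-th block at prompt $x$.
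   - Set $\lambda=C_1q^4D/(nk)$, $\ \Gamma=(C_1/n)\Sigma_\lambda^{-1}$ and $s(x,y)=\|\phi(x,y)\|_\Gamma/\beta$.
   - If $d<\beta^{-2}$, replace $G_x(v)$ by $\mathbb E\,G_x(v+\zeta)$. Here $\zeta_y=q\,s(x,y)\zeta_y'/\sqrt k$, and the $\zeta'_y$ are i.i.d. with density proportional to $(\sin(a/4)/a)^4$.
   - Let $\mathcal G(v)=\mathbb E_xG_x(v(x,\cdot))$, with gradient $g(v)(x,y)=\partial_yG_x(v(x,\cdot))/\pi_{\rm ref}(y|x)$. From the third batch, form
$$T(\vartheta)=\mathcal G(v_\vartheta)-\langle g(v_\vartheta),v_\vartheta\rangle+\frac1{n\beta}\sum_{i\le n}g(v_\vartheta)(x_i,y_i)\,\xi_{1,i}.$$
   - From the second batch, form $\mathbf h_i=\Sigma_\lambda^{-1}\delta_i\,\xi_{0,i}/n$. Let $\widehat T_j$ be the estimator $\widehat T$ of Lemma 3.3.
4. Output $\mathbb E_xF(0)+C_0\sum_j2^{-7j}\,\widehat T_j$.

---

**Theorem 3.4 (Estimation).** *Under Assumptions 2.1–2.3, for $\varepsilon\in(0,1]$ and $\alpha\in(0,1)$, a sample of $O(\mathsf N(\beta,\varepsilon)\log(2/\alpha))$ comparisons suffices to estimate $H(\theta)$ within $\Lambda\varepsilon$ and $V(\theta)$ within $\beta\varepsilon$, with probability at least $1-\alpha$.*

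**Performance comparison.** MBG control the entropy by first learning the Gibbs policy in total variation. In high dimension, that route does require a fourth power.

**Proposition 3.5 (Learning the policy).** *For $\varepsilon\le1/40$, there is an environment in which any estimator of $\nu_\theta$ with expected prompt-averaged total variation error at most $\varepsilon$, for all $\|\theta\|\le1$, needs $\Omega\big(\min\{d,(\beta\varepsilon)^{-2}\}/(\beta\varepsilon)^2\big)$ comparisons.*

For large $d$, the policy therefore costs at least order $\beta^{-4}\varepsilon^{-4}$. Its entropy costs at most order $\beta^{-2}\varepsilon^{-2}+\beta^{-4}\varepsilon^{-1}$.

## 4 Sample Complexity of Group Identification

Lemma 4.1 of MBG asserts that $u^\star=u_H$. The functional that identifies $u^\star$ is in fact the value.

**Lemma 4.1 (Worst-off group).**

1. *If $\Delta_R>0$, then $\pi^\star=\nu_{\theta_{u^\star}}$, and $V(\theta_u)\ge V(\theta_{u^\star})+\Delta_R$ for all $u\ne u^\star$.*
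2. *If $\Delta>0$ and $J_{u'}(\nu_{\theta_u})\ge J_u(\nu_{\theta_u})+\Delta$ for all $u'\ne u$, then $u^\star=u$ and $\Delta_R\ge\Delta$.*
3. *There is an instance with $\Delta_H,\Delta_R>0$ and $u_H\ne u^\star$.*

**Performance guarantees.** We treat both targets. Let $n_H(\Delta)$ be the least $n$ with the following property. In every environment, some procedure given $n$ comparisons per group outputs $u_H$ with probability at least $3/4$, whenever Assumptions 2.1–2.3 hold and $\Delta_H\ge\Delta$. Define $n_R(\Delta)$ in the same way for $u^\star$ and $\Delta_R$.

**Theorem 4.2 (Sample complexity).** *There is an absolute constant $c_0>0$ such that the following holds for $U=2$ and all $K\ge2$, $d\ge1$, $\beta\in(0,1]$ and $\Lambda\ge1$.*

1. **(Maximum entropy.)** *If $0<\Delta\le c_0\Lambda$, then, with $D=\min\{d,\beta^{-2}\}$,*
$$n_H(\Delta)\asymp\mathsf N\Big(\beta,\frac\Delta\Lambda\Big)=\frac{\Lambda^2}{\beta^2\Delta^2}+\frac{D\Lambda}{\beta^2\Delta\,\log(e+D\Delta/\Lambda+D^2/d)}.$$
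*The lower bound applies to the comparisons of group 1 even if $\theta_2$ is revealed.*

2. **(Minimum reward.)** *If $0<\Delta\le c_0$, then, with $b=\max\{\beta,\Delta\}$ and $D=\min\{d,b^{-2}\}$,*
$$n_R(\Delta)\asymp\mathsf N\Big(b,\frac\Delta b\Big)=\frac1{\Delta^2}+\frac{D}{b\Delta\,\log(e+D\Delta/b+D^2/d)}.$$

*For any $U$ and failure probability $\alpha$, the upper bounds hold with an extra factor $\log(U/\alpha)$.*

The entropy problem never costs more than order $\Delta^{-2}$ in the gap. For $d\le\beta^{-2}$, its second term has the $d/\log d$ form known from discrete entropy estimation, here for every feature map.

For the worst-off group, taking $d\ge\Delta^{-2}$ gives three regimes.

| Regime | Range | $n_R(\Delta)$ |
|---|---|---|
| Large gap | $\Delta\ge\beta$ | $\dfrac1{\Delta^4\log(1/\Delta)}$ |
| Intermediate gap | $\beta^3\le\Delta\le\beta$ | $\dfrac1{\beta^3\Delta\log(e+\Delta/\beta^3)}$ |
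| Small gap | $\Delta\le\beta^3$ | $\dfrac1{\Delta^2}$ |

So a fourth power does occur, but for the reward gap and under weak regularization.

**Known traits.** The most that other groups' data can provide is exact knowledge of $B$ and of their own weights.

**Corollary 4.3.** *Let $U=2$, $2\le K\le\min\{d,1/\beta\}$ and $0<\Delta\le c_0\Lambda$. If $B$ and $w_2$ are revealed, the minimax number of comparisons from group 1 needed to identify $u_H$ is of order*
$$\frac{\Lambda^2}{\beta^2\Delta^2}+\frac{K\Lambda}{\beta^2\Delta\log K}.$$

Sharing thus replaces $d$ by $K$ in the second term and leaves the first unchanged. In particular, a confidence radius that vanishes with the pooled sample size, as in Lemma 3.3 of MBG, cannot hold under Assumption 2.1 alone. It would solve the one-prompt instances of Appendix G from the majority's data.

## 5 Conclusions

We found the minimax cost of the identification step in MaxMin-RLHF, both for the entropy criterion and for the group that actually receives the least reward. Identification can be polynomially cheaper than learning the Gibbs policies, and shared traits do not reduce its leading term.

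The results are information-theoretic. The estimator uses the known environment, and we do not claim that it is computationally efficient. We have not determined the optimal dependence on $C_\star$, $U$ or the failure probability.

## References

- A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*.
- T. Cai, M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- S. Chakraborty et al. (2024). MaxMin-RLHF: Alignment with diverse human preferences. *ICML*.
- O. Collier, L. Comminges, A. Tsybakov (2020). On estimation of nonsmooth functionals of sparse normal means. *Bernoulli*.
- J. Jiao, K. Venkat, Y. Han, T. Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*.
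- V. Koltchinskii, M. Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.
- W. Kong, G. Valiant, E. Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.
- G. Last, M. Penrose (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields*.
- J. Lee, W. Kong, A. Pacchiano, V. Muthukumar, E. Brunskill (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.
- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*.
- A. Mukherjee, M. Bullo, D. Gündüz (2025). SharedRep-RLHF: A shared representation approach to RLHF with diverse preferences. arXiv:2509.03672.
- J. Robins, L. Li, E. Tchetgen, A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
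- G. Valiant, P. Valiant (2011). Estimating the unseen. *STOC*.
- Y. Wu, P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
- W. Xiong et al. (2024). Iterative preference learning from human feedback. *ICML*.
- H. Zhao, C. Ye, Q. Gu, T. Zhang (2024). Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625.
- H. Zhong et al. (2024). Provable pluralistic alignment: Multi-party RLHF under offline human feedback. arXiv:2403.05006.
- F. Zhou, P. Li (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. Preprint.
- B. Zhu, M. Jordan, J. Jiao (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*.
- *Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity* (2026). arXiv:2612.11476.

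## Organization of the Appendix

Appendices A–C prove the three lemmas behind the estimator, and Appendix D analyzes it. Appendices E and F prove Proposition 3.5 and Lemma 4.1. Appendix G proves Theorem 4.2, and Appendix H proves its corollary.

## A Proof of Lemma 3.1

**Integral representations.** Fix a smooth nondecreasing $\psi:\mathbb R\to(0,1]$ with $\psi(a)=e^a$ when $e^a\le1/2$ and $\psi=1$ on $[0,\infty)$. Let $s_0=1/(4C_\star)$. Fix a smooth $h$ that equals $0$ on $(-\infty,s_0]$ and $1$ on $[2s_0,\infty)$. Define
$$\chi_y(a)=\frac{\log(1/p_y)-a}{\Lambda}\,\psi'(a),\qquad M(v,a)=\sum_yp_y\psi(v_y-a),\qquad Q(v,a)=\sum_yp_y\chi_y(v_y-a),$$
$$\Phi^V(v)=\int\big[h(M(v,a))-h(M(0,a))\big]\,da,\qquad\Phi^H(v)=\int h'(M(v,a))\,Q(v,a)\,da .$$

Let $v$ be covered and put $s=Z(v)e^{-a}$. If $s\le2s_0$, then $e^{v_y-a}\le C_\star s\le1/2$ for all $y$. Hence
$$M=s,\qquad Q=s\big(F^H(v)-\Lambda^{-1}\log s\big).$$
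If $s>2s_0$, then $M\ge2s_0$ by monotonicity in $a$. In both cases $h(M)=h(s)$ and $h'(M)=h'(s)$.

Since $0$ is covered, $\Phi^V(v)=\int[h(Ze^{-a})-h(e^{-a})]\,da=\log Z(v)$. Also,
$$\Phi^H(v)=\int h'(s)\big(F^H(v)-\Lambda^{-1}\log s\big)\,ds=F^H(v)+\text{const}.$$
Thus $\Phi(v)-\Phi(0)=F(v)-F(0)$ for covered $v$, for either functional. For every $v$,
$$\frac{\partial_y\Phi^V}{p_y}=\int h'(M)\,\psi'(v_y-a)\,da,\qquad\frac{\partial_y\Phi^H}{p_y}=\int\big[h''(M)\,Q\,\psi'(v_y-a)+h'(M)\,\chi_y'(v_y-a)\big]\,da.\tag{3}$$

**Approximation.** Fix a real Schwartz function $\varphi$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Let $\psi_q$ and $\chi_{y,q}$ be the convolutions of $\psi$ and $\chi_y$ with $q\varphi(q\,\cdot)$.

Because $0\le\log(1/p_y)\le\Lambda$ and $\Lambda\ge1$, the functions $\psi'$ and $\chi_y$ lie in a fixed bounded subset of Schwartz space. All moments of $\varphi$ of positive order vanish. Taylor's formula therefore shows that the derivatives of $\psi_q-\psi$ and $\chi_{y,q}-\chi_y$ have $L^1$ norm $O(q^{-7})$. These differences vanish at $-\infty$, so they are also uniformly $O(q^{-7})$.

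By Jackson's theorem applied to $h''$, for each $q\ge2$ there is a polynomial $h_q$ of degree at most $q$ within $O(q^{-7})$ of $h$ in $C^2[-\|\varphi\|_1,\|\varphi\|_1]$.

Define $\Phi_q$ like $\Phi$, using $h_q,\psi_q,\chi_{y,q}$. Each term in (3) is an integrable factor times bounded factors. Replacing the factors one at a time gives
$$|\partial_y\Phi|\lesssim p_y,\qquad|\partial_y\Phi_q-\partial_y\Phi|\lesssim q^{-7}p_y.$$

For fixed $a$, the integrand of $\partial_y\Phi_q$ is a linear combination of products of at most $q$ factors. Each factor depends on one coordinate of $v$ and has spectrum in $[-q,q]$. So the integrand has spectrum in $S_q$, and by Fubini so does its integral.

Now telescope $\Phi=\Phi_2+\sum_{j\ge2}(\Phi_{2^j}-\Phi_{2^{j-1}})$ at the level of gradients. Subtract from the $j$-th term its value at $0$ and divide by $C_02^{-7j}$. For large enough $C_0$ this gives the blocks $G_j$. ∎

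## B Proof of Lemma 3.2

We use the following consequence of Cauchy–Schwarz, valid for any function $f$ of a comparison:
$$\|\mathbb E[f\delta]\|^2_{\Sigma_\lambda^{-1}}\le\mathbb Ef^2.\tag{4}$$

Let $\bar\sigma$ agree with $\sigma$ on $[-2,2]$ and continue along its tangent lines. Then $\bar\sigma'$ is Lipschitz and bounded below by a positive constant. For $\lambda\ge1/n$, put
$$\Psi(\vartheta)=\mathbb E[\bar\sigma(\langle\delta,\vartheta\rangle)\,\delta]+\lambda\vartheta.$$
This known map is the gradient of a function with Hessian $\succeq c\Sigma_\lambda$. Hence the equation $\Psi(\hat\theta)=\frac1n\sum_iz_i\delta_i$ has a unique solution, and for every $\vartheta$,
$$\|\hat\theta-\vartheta\|_{\Sigma_\lambda}\lesssim\|\Psi(\hat\theta)-\Psi(\vartheta)\|_{\Sigma_\lambda^{-1}}.$$

Let $\zeta=\nabla\Psi(\theta)^{-1}\big(\frac1n\sum_iz_i\delta_i-\mathbb E[z\delta]\big)$. Since $\Psi(\theta)=\mathbb E[z\delta]+\lambda\theta$, Taylor's formula gives
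$$\Psi(\theta+\zeta)-\Psi(\hat\theta)=\lambda\theta+\mathbb E_\delta\big[O(\langle\delta,\zeta\rangle^2)\,\delta\big].$$
By (4),
$$\|\hat\theta-\theta-\zeta\|_\Sigma^2\lesssim\lambda+\mathbb E_\delta\langle\delta,\zeta\rangle^4.\tag{5}$$

Fix $\delta$ and put $s^2=\|\delta\|^2_{\Sigma_\lambda^{-1}}/n$. Then $\langle\delta,\zeta\rangle$ is a sum of independent centered terms with total variance $O(s^2)$. Each term is $O(s/\sqrt{n\lambda})=O(s)$, so the fourth moment of the sum is $O(s^4)$. Also $s^2\le4/(n\lambda)$ and $\mathbb E s^2\le d/n$. With $\mu=\min\{d/n,1/(n\lambda)\}$, it follows that
$$\mathbb E\langle\delta,\zeta\rangle^2\lesssim\mu,\qquad\mathbb E\langle\delta,\zeta\rangle^4\lesssim\mu/(n\lambda).$$

Let $L=\langle\delta,\theta\rangle$, and let $\hat L$ be $\langle\delta,\hat\theta\rangle$ clipped to $[-2,2]$. Then
$$|\hat L-L|\le|\langle\delta,\zeta\rangle|+\min\{4,|\langle\delta,\hat\theta-\theta-\zeta\rangle|\}.$$
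Together with (5), this gives
$$\mathbb E(\hat L-L)^2\lesssim\lambda+\mu,\qquad\mathbb E(\hat L-L)^4\lesssim\lambda+\mu/(n\lambda).$$

The label $\xi=\hat L+(z-\sigma(\hat L))/\sigma'(\hat L)$ is bounded and has bias $O((\hat L-L)^2)$. For $\xi_0$ take $\lambda=\lambda_0$, where $\mu/(n\lambda)\le\lambda_0$. For $\xi_1$ take $\lambda=\lambda_1$, where $\mu\le\lambda_1$. ∎

## C Proof of Lemma 3.3

Constant-coefficient differential operators commute. For i.i.d. such operators $L_i$, we therefore have $\mathbb E\prod_{i\le P}(1+L_i)=\exp(n\mathbb EL_1)$. In both uses below, the growth condition makes every series absolutely convergent and makes $T$ equal to its Taylor series.

With $L_i=\partial_{\mathbf h_i}$ we get $\mathbb E\widehat T=\exp(\partial_{\bar\theta})T(0)=T(\bar\theta)$.

Next apply $L_i=\partial_{\mathbf h_i}+\partial'_{\mathbf h_i}+\partial_{\mathbf h_i}\partial'_{\mathbf h_i}$ to $T(\vartheta)T(\vartheta')$, where primed derivatives act on $\vartheta'$. With $\Gamma_0=n\mathbb E\,\mathbf h_1\mathbf h_1^\top$, this gives
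$$\mathbb E\widehat T^2=\sum_{m\ge0}\frac1{m!}\big\langle\nabla^mT(\bar\theta),\,\Gamma_0^{\otimes m}\,\nabla^mT(\bar\theta)\big\rangle.$$
The term $m=0$ is $T(\bar\theta)^2$, and $\Gamma_0^{\otimes m}\preceq\Gamma^{\otimes m}$. ∎

## D Proof of Theorem 3.4

**Consequences of the sample size.** Put $t=n\beta^2$ and $\eta=\min\{1,d/t\}$. We have $t\ge\varepsilon^{-2}$, $\ t\ge D/(\varepsilon\ell)$ and $1\le\ell\le\log(e+2D)$. We claim that
$$\frac{\lambda_0}{\beta^2}\lesssim\varepsilon,\qquad\frac{\lambda_1}\beta\le\varepsilon,\qquad\max\Big\{\frac Dt,\frac{\lambda_1}{\beta^2}\Big\}\le\ell\eta,\qquad\frac{\ell\eta\,e^{2k}}t\lesssim\varepsilon^2.\tag{6}$$

For the first claim, if $D=d$ then $\lambda_0/\beta^2\le\sqrt d/t\le\varepsilon\ell/\sqrt d\lesssim\varepsilon$. If $D=\beta^{-2}$, then
$$\frac{\lambda_0}{\beta^2}=\min\Big\{\frac{\sqrt d}t,\frac{D^{1/3}}{t^{2/3}}\Big\}\le\varepsilon\ell\,\min\big\{(D^2/d)^{-1/2},(D\varepsilon)^{-1/3}\big\}.$$
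This is $O(\varepsilon)$ when $\max\{D^2/d,D\varepsilon\}\ge1$. Otherwise $D^{1/3}t^{-2/3}\le D^{1/3}\varepsilon^{4/3}\le\varepsilon$.

The second claim follows from $\lambda_1/\beta\le t^{-1/2}$.

In the third, both quantities are at most $d/t$. Both are also at most $\ell$, because $D/t\le\ell$ and $\lambda_1/\beta^2\le\max\{D/t,\sqrt{D/t}\}$.

For the fourth, $\ell e^{2k}=\ell e^{\ell/2}\lesssim e^\ell/\ell^2$, and
$$\frac{\eta\,e^\ell}{t\ell^2}\le\frac et+\frac{D\varepsilon}{t\ell}+\frac{D^2}{t^2\ell^2}\le(e+2)\varepsilon^2.$$

**Derivatives of a block.** Bernstein's inequality states that a bounded function $f$ with spectrum in a compact set $S$ satisfies $\|\partial_af\|_\infty\le|a|_S\|f\|_\infty$, where $|a|_S=\max_{\omega\in S}|\omega\cdot a|$.

Let $G$ be a $q$-block whose partial derivatives have spectra in $S\subseteq S_q$, and let $g_y=\partial_yG/p_y$. At every point,
$$|\partial_{a_1}\cdots\partial_{a_m}g_y|\le\prod_{l}|a_l|_S,\qquad\|\partial_{a_1}\cdots\partial_{a_m}g\|_{L^2(p)}\le q^2\|a_1\|_{L^2(p)}\prod_{l\ge2}|a_l|_S.\tag{7}$$

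The first bound is Bernstein's inequality iterated. For the second, let $R$ be the Hessian of $\partial_{a_2}\cdots\partial_{a_m}G$, and let $M=q^2\prod_{l\ge2}|a_l|_S$. Taking $a_1$ to be a sign vector in the first bound gives $\sum_{y'}|R_{yy'}|\le Mp_y$. By Cauchy–Schwarz and the symmetry of $R$,
$$\sum_y\frac{(Ra)_y^2}{p_y}\le M\sum_{y,y'}|R_{yy'}|\,a_{y'}^2\le M^2\sum_{y'}p_{y'}a_{y'}^2.$$
This proves (7). Its case $m=1$ yields
$$|\mathcal G(v+a)-\mathcal G(v)-\langle g(v),a\rangle|\le\tfrac12q^2\|a\|^2.\tag{8}$$

**The noise field.** Fix $j$ and use the notation of Step 3. Let $W=v_\gamma$ with $\gamma\sim N(0,\Gamma)$, so that $W(x,y)$ has standard deviation $s(x,y)$. Centering gives $\Sigma=2\mathbb E\phi\phi^\top$, and $\mathbb E[f\phi]=\mathbb E[f\delta]$ for $f=f(x,y)$. Using (4), we obtain
$$s^2\le\frac{C_1}{t\lambda},\qquad\|s\|^2\le\frac{C_1d}t,\qquad\mathbb E\langle f,W\rangle^2\le\frac{C_1}t\|f\|^2.\tag{9}$$

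We claim that the spectra of the blocks used at prompt $x$ satisfy
$$\sum_y|\omega_y|\,s(x,y)\le\sqrt k.\tag{10}$$
If $d\ge\beta^{-2}$, then $t\lambda=C_1q^4/k$. Hence $s\le\sqrt k/q^2$, and (10) follows from $\|\omega\|_1\le q^2$.

If $d<\beta^{-2}$, the smoothed function is still a $q$-block. The characteristic function of $\zeta_y'$ vanishes outside $[-1,1]$, so its spectra also satisfy $|\omega_y|s(x,y)\le\sqrt k/q$. Now (10) follows from $\|\omega\|_0\le q$. Since $\zeta'_y$ is centered with finite variance, (8) and (9) show that smoothing changes $\mathcal G$ by $O(q^4d/(tk))=O(q^4\varepsilon)$.

Let $\widetilde W=s\cdot{\rm sign}(W)$. Then ${\rm Cov}(W)\preceq\frac\pi2{\rm Cov}(\widetilde W)$, by the usual proof of the little Grothendieck inequality. Indeed, signs of Gaussians with correlation $r$ have correlation $\frac2\pi\arcsin r$. The function $\arcsin r-r$ has nonnegative Taylor coefficients, so the Schur product theorem applies. Replacing $W$ by $\widetilde W$ in the expectation of a nonnegative quadratic form therefore costs at most a factor $2$.

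Condition on the first batch. Put $\bar\theta=n\mathbb E\mathbf h_1$, $\ \bar v=v_{\bar\theta}$ and $v=v_\theta$. Write $g[a_1,\dots,a_m]$ for the $m$-th derivative of $g$ at $\bar v$, and let $W_1,W_2,\dots$ be independent copies of $W$. Replacing these copies one at a time and using (7) and (10), we get, for fixed $f$,
$$E_m:=\mathbb E\|g[W_1,\dots,W_m]\|^2\le(2k)^m,\qquad\mathbb E\|g[f,W_2,\dots,W_m]\|^2\le q^4(2k)^{m-1}\|f\|^2.\tag{11}$$
Take $f=W_1$ in the second bound, use (9), and keep the smaller of the two estimates. This gives
$$E_0\le1,\qquad E_m\lesssim q^4\ell\eta\,(2k)^{m-1}\quad(m\ge1).\tag{12}$$

**Bias.** We have $\bar\theta-\theta=\Sigma_\lambda^{-1}(\mathbb E[e_0\delta]-\lambda\theta)$. Average over the first batch and use (4), Lemma 3.2, (6) and $\lambda_0\le\lambda_1$:
$$\mathbb E\|\bar v-v\|^2\lesssim\frac{\lambda+\lambda_0}{\beta^2}\lesssim q^4\min\{\varepsilon,\ell\eta\}.\tag{13}$$

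Let $\tilde v(x,y)=\mathbb E_{y',z}[\xi_1]/\beta$. By centering, $\tilde v-v=\mathbb E_{y'}[e_1]/\beta$. Since $e_1$ is bounded, Lemma 3.2 and (6) give
$$\mathbb E\|\tilde v-v\|_{L^1}\lesssim\varepsilon,\qquad\mathbb E\|\tilde v-v\|^2\lesssim\ell\eta.\tag{14}$$

The mean of $T$ over the third batch is
$$T_0(\vartheta)=\mathcal G(v_\vartheta)+\langle g(v_\vartheta),\tilde v-v_\vartheta\rangle.$$
By (8), (13), (14) and $|g|\le1$,
$$\mathbb E|T_0(\bar\theta)-\mathcal G(v)|\le\tfrac12q^2\,\mathbb E\|\bar v-v\|^2+\mathbb E\|\tilde v-v\|_{L^1}\lesssim q^6\varepsilon.$$

**Variance.** By (7), Lemma 3.3 applies to $T_0$ and to each function $\vartheta\mapsto g(v_\vartheta)(x,y)$. Put $f=\tilde v-\bar v$. The derivatives of $\mathcal G$ are symmetric, so the product rule gives
$$\partial_{\gamma_1}\cdots\partial_{\gamma_m}T_0(\bar\theta)=\big\langle g[f,W_2,\dots,W_m]-(m-1)\,g[W_2,\dots,W_m],\;W_1\big\rangle.$$
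Integrate over $W_1$ using (9), and then apply (11)–(14):
$$\mathbb E\big(\widehat T_0-T_0(\bar\theta)\big)^2\lesssim\frac1t\sum_{m\ge1}\frac{q^4(2k)^{m-1}\mathbb E\|f\|^2+(m-1)^2\,\mathbb E E_{m-1}}{m!}\lesssim\frac{q^4\ell\eta\,e^{2k}}t.$$

Let $\widehat g(x,y)$ be the Poisson estimator of $\vartheta\mapsto g(v_\vartheta)(x,y)$. Given the first two batches, $\widehat T-\widehat T_0$ is the centered average of the $n$ i.i.d. terms $\widehat g(x_i,y_i)\xi_{1,i}/\beta$. Hence
$$\mathbb E(\widehat T-\widehat T_0)^2\le\frac{C_1}t\,\mathbb E\|\widehat g\|^2\le\frac{C_1}t\sum_{m\ge0}\frac{\mathbb E E_m}{m!}\lesssim\frac{1+q^4\ell\eta\,e^{2k}}t.$$
By (6), both mean squares are $O(q^4\varepsilon^2)$.

**Summing the blocks.** Including the smoothing error, $\widehat T_j$ estimates the prompt average of the original $j$-th block with mean absolute error $O(2^{6j}\varepsilon)$. Each omitted block is at most $1/\beta$ in absolute value at $v$, so the omitted terms total $O(\varepsilon)$. Every $v(x,\cdot)$ is covered, so by Lemma 3.1 the output has mean absolute error
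$$O\Big(\varepsilon+\sum_j2^{-7j}2^{6j}\varepsilon\Big)=O(\varepsilon).$$
By Markov's inequality, with probability at least $0.9$ the error is $O(\varepsilon)$ and $P\le100n$. Abort if $P>100n$, rescale $\varepsilon$ by a constant, and take the median of $O(\log(2/\alpha))$ independent runs. ∎

## E Proof of Proposition 3.5

Take a two-class environment with $S=\min\{d,\lfloor(10\beta\varepsilon)^{-2}\rfloor\}$ equally likely prompts, and let $\theta\in\{\pm10\beta\varepsilon\}^S$. Flipping one coordinate changes the Gibbs policy at that prompt by $\tanh(10\varepsilon)\ge9\varepsilon$ in total variation. The corresponding laws of $n$ comparisons have KL divergence $O(n\beta^2\varepsilon^2/S)$.

If $n\le cS/(\beta\varepsilon)^2$ for a small constant $c$, these laws are within $1/2$ in total variation. Assouad's lemma then gives risk at least $9\varepsilon/4>\varepsilon$. ∎

## F Proof of Lemma 4.1

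1. Near $\pi^\star$, the MaxMin objective equals the regularized objective of group $u^\star$. That objective is strictly concave, so its local maximizer $\pi^\star$ is $\nu_{\theta_{u^\star}}$. For $u\ne u^\star$,
$$V(\theta_u)\ge J_u(\pi^\star)-\beta\,\mathbb E_x{\rm KL}(\pi^\star\|\pi_{\rm ref})\ge V(\theta_{u^\star})+\Delta_R.$$

2. The MaxMin objective never exceeds $V(\theta_u)$, and by hypothesis it attains this value at $\nu_{\theta_u}$. Hence $\pi^\star=\nu_{\theta_u}$, and the claim follows.

3. Take one prompt, $A=8$, $\theta_1=\beta/2$ and $\theta_2=\beta$. By (2) and part 2, $u^\star=1$ with a positive gap. However, $\Lambda f_\Lambda'(a)=(\frac12\log8-a)\,{\rm sech}^2a>0$ on $[0,1]$. So $H(\theta_2)>H(\theta_1)$. ∎

## G Proof of Theorem 4.2

**Upper bounds.** For $u_H$, estimate each entropy within $\Delta/3$ by Theorem 3.4 and take a union bound. For $u^\star$, Lemma 4.1 shows that it suffices to estimate each value within $\Delta/3$.

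Let $b=\max\{\beta,\Delta/(6\log C_\star)\}$, and let $V_b$ be the value with KL weight $b$. Evaluating that objective at $\nu_\theta$ gives
$$0\le V-V_b\le(b-\beta)\log C_\star\le\Delta/6.$$
At weight $b$, the largest density ratio at a prompt is $1/\mathbb E_{y\sim\pi_{\rm ref}}e^{(r-\max r)/b}$. This is nonincreasing in $b$, so coverage persists. Apply Theorem 3.4 with weight $b$ and $\varepsilon=\min\{1,\Delta/(6b)\}$.

**Lower bounds: the first term.** Since $K\ge2$, any two vectors in the unit ball satisfy Assumption 2.1. Write
$$f_\Lambda(a)=c'(\log\cosh a-a\tanh a)+c''\tanh a.$$
Here $c',c''\in[0,1]$, and $c'+c''\ge1/2$ because $A\ge e^\Lambda/4$. Hence $f_\Lambda'(a)=(c''-c'a)\,{\rm sech}^2a\ge1/10$ on $[-1,-1/2]$.

Use one prompt and let $c_0\le1/40$.

- For the entropy, put $\varepsilon=\Delta/\Lambda$, $\ \theta_2=-3\beta/4$ and $\theta_1=\theta_2\pm10\beta\varepsilon$.
- For the reward, put $\theta_2=1/2$ and $\theta_1=\theta_2\pm5\Delta$. Note that $\tanh(\theta_u/\beta)\ge\tanh(1/4)>1/5$.

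By (2) and Lemma 4.1, in each case the gap is at least $\Delta$ and the sign determines the target. The KL divergence per comparison of group 1 is $O(\beta^2\varepsilon^2)$ and $O(\Delta^2)$, respectively. Pinsker's inequality gives the first terms.

**Moment-matching measures.** For the second terms we use two priors with matching moments, following Lepski et al. (1999), Cai and Low (2011) and, for sparse priors, Collier et al. (2020). The norm constraint on $\theta$ requires second moments that stay bounded as the number of matched moments grows.

Let $\mathcal F$ consist of the following functions:

- $c'(\log\cosh a-a\tanh a)+c''\tanh a$, with $c',c''\in[0,1]$ and $c'+c''\ge1/2$;
- $a\tanh(a/\varsigma)$, with $\varsigma\in(0,1]$, together with the limit $|a|$.

This family is compact in the norm $\sup_a|f(a)|/(1+a^2)$. Its members vanish at $0$ and are $2$-Lipschitz.

No member extends to an entire function. In the first family, the even and odd parts would both be entire, whereas $\tanh a$ and $a\,{\rm sech}^2a$ have poles. In the second, there is a pole or a corner.

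**Lemma G.1.** *There are absolute constants $c,C>0$ such that, for each $f\in\mathcal F$ and integer $k\ge1$, some signed measure $\tau$ on $[-Ck,Ck]$ annihilates all polynomials of degree at most $k$ and satisfies*
$$\int(1+a^2)\,d|\tau|\le1,\qquad\tau(f)\ge c.$$

*Proof.* Let $Q(z)=(z^2-\frac14)(z^2-\frac94)$ and $P_k(z)=Q(z)\,z\prod_{j\le k}(1-z^2/j^2)$. Then $P_k\to P=Q(z)\sin(\pi z)/\pi$ locally uniformly on $\mathbb C$. For real $z$, the Lagrange remainder
$$\tau_{k,z}(f)=f(z)-\sum_{a:\,P_k(a)=0}\frac{P_k(z)}{P_k'(a)(z-a)}\,f(a)$$
annihilates polynomials of degree at most $k$.

At an integer node $a$,
$$|P_k'(a)|=|Q(a)|\,\frac{(k+a)!\,(k-a)!}{k!^2}\ge|Q(a)|.$$
So the weight at $a$ is $O((1+|a|)^{-4})$, uniformly in $k$ and locally uniformly in $z\in\mathbb C$. In particular, $\int(1+a^2)\,d|\tau_{k,z}|$ is bounded in $k$. By dominated convergence, $\tau_{k,z}(f)\to f(z)-I_f(z)$, where
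$$I_f(z)=\sum_{a:\,P(a)=0}\frac{P(z)}{P'(a)(z-a)}\,f(a)$$
is entire.

Since $f$ has no entire extension, this limit is nonzero for some real $z$. For that $z$ and all $k\ge k_0$, $|\tau_{k,z}|$ is bounded below on a neighborhood of $f$ in $\mathcal F$. For $k<k_0$, use $\tau_{k_0,z}$. Cover $\mathcal F$ by finitely many such neighborhoods, normalize, and choose the sign. ∎

**Lower bounds: the second term.** We treat the two targets together.

- For the entropy, let $b=\beta$, $\ \varepsilon=\Delta/\Lambda$ and $f=f_\Lambda$.
- For the reward, let $b=\max\{\beta,\Delta/c_0\}$, $\ \varepsilon=\Delta/b$ and $f(a)=a\tanh(ab/\beta)$.

In both cases $b\le1$ and $\varepsilon\le c_0$. With $D,\ell$ as in (1), we must show that $n\gtrsim D/(b^2\varepsilon\ell)$. If $D$ is below a constant $D_0$, this follows from the first term. So assume $D\ge D_0$.

Below, $o(1)$ and $o_P(1)$ refer to $D\to\infty$, uniformly in the other parameters. The absolute constants are chosen in the order $\kappa,C_2,c_0,D_0,c_3$.

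*The priors.* Put
$$\bar\varepsilon=C_2\varepsilon,\qquad D'=10^{-4}D,\qquad S=\big\lfloor\tfrac12\min\{d,D'/\bar\varepsilon\}\big\rfloor,\qquad p=D'/S,\qquad k=\lceil\ell\rceil,$$
where $C_2\ge1$ and $c_0\le1/(4C_2)$. Then
$$p\le1,\qquad Sp^2\le4\max\{D'^2/d,\,D'\bar\varepsilon\}\le4C_2e^\ell,\qquad bk=o(1).\tag{15}$$
The last relation holds because $b\le D^{-1/2}$ and $\ell\le\log(e+2D)$.

Take a two-class environment with two sets of $S$ prompts, each prompt having mass $\bar\varepsilon/D'$. The total mass is at most $1$, and $2S\le d$.

Let $\tau=\tau^+-\tau^-$ come from Lemma G.1. Its two parts have equal mass, at most $1/2$. Let $\mathsf P_\pm$ be $p\tau^\pm$, completed to a probability measure by an atom at $0$. Under hypothesis $\pm$, draw independent $a_x\sim\mathsf P_\pm$ on the first set of prompts and $a_x\sim\mathsf P_\mp$ on the second.

We have $\mathbb E|a_x|\le p$ and $\mathbb Ea_x^2\le p$. By Chebyshev's inequality, on a set of prompts drawn from $\mathsf P_\pm$,
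$$\frac1{D'}\sum_xf(a_x)=\tau^\pm(f)+o_P(1),\qquad\frac1{D'}\sum_x|a_x|\le1+o_P(1).\tag{16}$$

*Separation in entropy.* Set $\theta_{1,x}={\rm artanh}(ba_x)$ on the first set and $\theta_{1,x}=0$ on the second. By (15), $\theta_{1,x}/b=a_x(1+o(1))$ on the first set. So (2) and (16) give
$$H(\theta_1)=H(0)+\Lambda\bar\varepsilon\,\big(\tau^\pm(f)+o_P(1)\big).$$
Also $\mathbb E\|\theta_1\|^2\le9b^2D'<10^{-3}$. Hence the unit ball contains vectors with entropies on both sides of the midpoint $H(0)+\Lambda\bar\varepsilon(\tau^+(f)+\tau^-(f))/2$. By continuity, some fixed $\theta_2$ in the ball attains the midpoint.

For $C_2\ge4/c$, with probability $1-o(1)$ we have $\Delta_H\ge\Delta$, and the hypothesis determines $u_H$. Since $\theta_2$ is fixed, revealing it gives no information.

*Separation in reward.* Fix a small $\kappa\in(0,1)$. On the first set, put
$$\theta_{1,x}={\rm artanh}(ba_x),\qquad\theta_{2,x}={\rm artanh}((1+\kappa)ba_x).$$
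On the second set, exchange the roles of the groups. Then $|\theta_{u,x}|\le3b|a_x|$, so $\mathbb E\|\theta_u\|^2\le18b^2D'<0.002$.

The difference $\theta_{2,x}-\theta_{1,x}$ equals $\kappa ba_x(1+o(1))$ on the first set and $-\kappa ba_x(1+o(1))$ on the second. Since $|a\tanh'a|\le1$, we also have
$$\tanh(\theta_{u,x}/\beta)=\tanh(a_xb/\beta)+O(\kappa)+o(1).$$
By (2) and (16), for both $u=1$ and $u=2$,
$$J_2(\nu_{\theta_u})-J_1(\nu_{\theta_u})=\kappa b\bar\varepsilon\,\big(\pm\tau(f)+O(\kappa)+o_P(1)\big).$$
Choose $\kappa$ so that the $O(\kappa)$ term is at most $c/4$, and take $C_2\ge4/(\kappa c)$. By Lemma 4.1(2), with probability $1-o(1)$ we have $\Delta_R\ge b\varepsilon=\Delta$, with $u^\star=1$ under $+$ and $u^\star=2$ under $-$.

In both problems, for large $D_0$, each hypothesis yields with probability at least $0.95$ an admissible instance that has the required gap and the corresponding target.

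*Indistinguishability.* Give each group a ${\rm Poisson}(10n)$ number of comparisons. Both groups receive at least $n$ with probability above $0.98$, and the data at different prompts become independent.

Only comparisons between the two classes are informative. If a group's coordinate is ${\rm artanh}(ba)$, the numbers $N_\pm$ of wins of each class are independent Poisson variables with means $\frac m2(1\pm ba)$, where $m=5n\bar\varepsilon/D'$. The likelihood ratio against $a=0$ is $(1+ba)^{N_+}(1-ba)^{N_-}$.

Let $L_a$ be the product of these ratios over the one or two groups whose coordinate depends on $a$. The Poisson generating function gives
$$\mathbb E_0[L_aL_{a'}]=e^{\mu aa'},\qquad\mu\le\big(1+(1+\kappa)^2\big)mb^2\le5mb^2.$$

Let $\mathsf Q_\pm$ be the laws of the data at one prompt when $a\sim\mathsf P_\pm$. Each is at least half the law at $a=0$. In either order, therefore,
$$\chi^2(\mathsf Q_\pm\|\mathsf Q_\mp)\le2p^2\,\mathbb E_0\Big(\int L_a\,d\tau\Big)^2=2p^2\sum_{j>k}\frac{\mu^j}{j!}\Big(\int a^j\,d\tau\Big)^2\le2p^2\sum_{j>k}(eC^2\mu k)^j.$$

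Suppose $n\le c_3D/(b^2\varepsilon\ell)$. Then $\gamma:=eC^2\mu k=O(c_3)$. Once $\gamma\le1/e$, the right side is at most $4p^2\gamma e^{-\ell}$. Summing over at most $2S$ prompts and using (15), the KL divergence between the two hypotheses is at most $32C_2\gamma$. For small $c_3$, their total variation distance is at most $0.1$.

A valid identification procedure would recognize each hypothesis with probability at least $0.75-0.05-0.02=0.68$. This forces total variation at least $0.36$, a contradiction. ∎

## H Proof of Corollary 4.3

For the upper bound, project the features onto the column space of $B$. This preserves the rewards and all assumptions. Theorem 3.4 then applies with dimension $K\le\beta^{-2}$, for which $D=K$ and $\ell\asymp\log K$.

For the lower bound, let the columns of $B$ be $\pm e_1,\dots,\pm e_{\lfloor K/2\rfloor}$, with a zero column if $K$ is odd. The admissible parameters form the unit $\ell_1$ ball in dimension $\lfloor K/2\rfloor$. This ball contains the one-prompt instances of Appendix G.

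Run the entropy construction of Appendix G in this dimension. Then $\mathbb E\|\theta_1\|_1\le3\beta D'\le3\cdot10^{-4}$, because $K\le1/\beta$. The $\ell_1$ ball is convex, so $\theta_2$ can be chosen inside it. Both $B$ and $w_2$ are then fixed, and the rest of the proof is unchanged. ∎
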